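# A Short Proof of the Parallelogram Theorem for Stealthy Range-Sensor Placement

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the planar problem of placing two range sensors between two targets, subject to an information leakage level $0<\gamma\le 1$. Yoosefian Nooshabadi, Sipahi and Lessard showed that the optimal non-degenerate placements are the parallelograms with angle $\arcsin\gamma$ at both targets. Their proof uses a seven-case classification of quadrilaterals, Jensen's inequality and a convexity argument. We replace all three by one chain of inequalities, obtained by summing a $2\times2$ table of angles by rows and by columns. The same device gives the optimal value, as a supremum, for $m$ sensors between two targets when $m$ is a multiple of four.**

## I. INTRODUCTION

We consider the stealthy sensor placement problem introduced by Yoosefian Nooshabadi, Sipahi and Lessard [1]. Range-only sensors must localize stationary targets, which take range measurements of the sensors in return. The aim is to learn as much as possible about the worst-localized target while capping what the targets learn about each sensor.

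Without the cap, this is a well-studied problem about the Fisher Information Matrix (FIM) [2], [3]. In [4], optimal placements around one target are characterized in 2D and 3D by means of frame theory. In [5], the sensors observing one target are confined to a prescribed region.

With the cap, the case of two sensors and two targets in 2D is solved in [1] by two theorems. The first allows the sensors to be anywhere and follows directly from Thales' theorem. The second, which we call the *parallelogram theorem*, confines the sensors to the region between the targets and requires most of the work. Its proof lists seven types of quadrilateral with their angle relations [1, Prop. 1] and deduces a bound on the angle sum [1, Lemma 1]. It then applies Jensen's inequality for sufficiency and appeals to convexity for necessity. We know of no other proof.

In the present paper, we prove the parallelogram theorem by cutting the configuration along the line through the targets. This produces a $2\times2$ table of angles. Stealthiness bounds each row sum from above, and good localization bounds each column sum from below by the same number. All four sums must then be equal, which gives both the bound on the objective and the parallelogram.

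The ingredients are not new. Signed versions of these angles are used in [1, Sec. IV] for three or more sensors. Bounding the angle sum of a polygon one triangle at a time is classical; see [6] for polygons in space. Our contribution is to observe that the table alone settles the theorem, including its equality case.

Section II fixes the notation, and Section III contains the proof. Section IV, which is not needed for that proof, applies the same idea to many sensors. Section V lists what remains open.

## II. PROBLEM SETUP

Fix targets $t_1,t_2$ in the plane at distance $d>0$, and call the line through them the *center-line*. A configuration of sensors $s_1,\dots,s_m$ is *non-degenerate* if no sensor coincides with a target. We assume this throughout, so that the angles

$$
\theta_{ij,k}=\angle s_it_ks_j,\qquad \beta_i=\angle t_1s_it_2
$$

are defined. All angles are unsigned and lie in $[0,\pi]$.

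Let $u_{i,k}$ be the unit vector from $t_k$ toward $s_i$. Under independent Gaussian range noise of unit variance, the FIM for target $t_k$ and its determinant are [2]

$$
F_k=\sum_{i=1}^m u_{i,k}u_{i,k}^{\mathsf T},\qquad
\mathcal I_k=\det F_k=\sum_{1\le i<j\le m}\sin^2\theta_{ij,k}. \tag{1}
$$

The corresponding measure of what the targets learn about $s_i$ is $\sin^2\beta_i$. We fix a *leakage level* $0<\gamma\le1$ and write

$$
\psi=\arcsin\gamma\in(0,\tfrac\pi2].
$$

**Problem 1** (*stealthy placement for two targets* [1]). Choose the sensor positions to maximize $\min(\mathcal I_1,\mathcal I_2)$ subject to $\sin^2\beta_i\le\gamma^2$ for every $i$.

The constraint says that $\beta_i\le\psi$ or $\beta_i\ge\pi-\psi$. As in [1], the sensors are said to be *between the targets* when the second alternative holds for all of them:

$$
\pi-\beta_i\le\psi\qquad\text{for every } i. \tag{2}
$$

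**Remark 1.** In [1] the decision variables are the angles, restricted to those realized by some placement. Optimizing over positions is equivalent, and we will not need to know which angles are realizable.

## III. TWO SENSORS AND TWO TARGETS

Let $m=2$ and write $\theta_k=\theta_{12,k}$, so that the objective is $\min(\sin^2\theta_1,\sin^2\theta_2)$. Let $\alpha_{i,k}$ be the angle at $t_k$ between $s_i$ and the other target. We arrange these angles with one row per sensor and one column per target,

$$
\begin{pmatrix}\alpha_{1,1}&\alpha_{1,2}\\ \alpha_{2,1}&\alpha_{2,2}\end{pmatrix},
$$

and make two observations.

*a) Rows:* The angles of the triangle $t_1s_it_2$ add up to $\pi$, even when it is flat. Hence

$$
\alpha_{i,1}+\alpha_{i,2}=\pi-\beta_i. \tag{3}
$$

*b) Columns:* An observer at $t_k$ can turn from $s_1$ to $s_2$ by way of the other target. Hence

$$
\theta_k\le\alpha_{1,k}+\alpha_{2,k}. \tag{4}
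$$

The inequality is strict if the sensors lie strictly on the same side of the center-line, since then both terms are positive and $\theta_k=|\alpha_{1,k}-\alpha_{2,k}|$.

We number the two theorems as in [1]. The first already has a direct proof there, which we recall only to make the two-sensor solution complete.

**Theorem 1** ([1, Thm. 1]). *Let $m=2$ and $0<\gamma\le1$. A non-degenerate configuration solves Problem 1 exactly when both targets lie on the circle with diameter $s_1s_2$ and $|s_1s_2|\ge d/\gamma$. In that case $\theta_1=\theta_2=\frac\pi2$, $\sin\beta_1=\sin\beta_2$, and the objective equals $1$.*

*Proof.* The objective is at most $1$, with equality exactly when $\theta_1=\theta_2=\frac\pi2$. By Thales' theorem, this means that both targets lie on the circle with diameter $s_1s_2$. The law of sines then gives $\sin\beta_i=d/|s_1s_2|$, so the constraint becomes $|s_1s_2|\ge d/\gamma$. Such configurations exist: take a large circle through the targets and a diameter whose endpoints avoid them. ∎

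We now turn to the parallelogram theorem.

**Theorem 2** ([1, Thm. 2]). *Let $m=2$ and $0<\gamma\le1$, and add constraint (2) to Problem 1. A feasible non-degenerate configuration is globally optimal exactly when:*

*(i) $s_1t_1s_2t_2$ is a parallelogram, and*

*(ii) each sensor lies on a circle of diameter $d/\gamma$ through both targets, the two circles being different if $\gamma<1$.*

*In that case $\theta_1=\theta_2=\psi$, $\beta_1=\beta_2=\pi-\psi$, and the objective equals $\gamma^2$.*

*Proof.* Take a feasible configuration whose objective is at least $\gamma^2$. Then $\theta_1,\theta_2\ge\psi$, so (4), (3) and (2) give

$$
2\psi\;\le\;\theta_1+\theta_2\;\le\;\sum_{i,k}\alpha_{i,k}\;=\;(\pi-\beta_1)+(\pi-\beta_2)\;\le\;2\psi. \tag{5}
$$

Every inequality used is therefore tight. Thus $\theta_k=\psi$, $\beta_i=\pi-\psi$, the objective is exactly $\gamma^2$, and every row and column of the table sums to $\psi$. Subtracting a column sum from a row sum gives

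$$
\alpha_{1,1}=\alpha_{2,2},\qquad \alpha_{1,2}=\alpha_{2,1}. \tag{6}
$$

The sensors are off the center-line because $0<\beta_i<\pi$, and on opposite sides of it because (4) is tight. So (6) equates two pairs of alternate angles, giving $t_1s_1\parallel t_2s_2$ and $t_2s_1\parallel t_1s_2$. This is (i). By the law of sines, the circle through $t_1,s_i,t_2$ has diameter $d/\sin\beta_i=d/\gamma$. If the two circles coincide, the parallelogram is cyclic, so $\beta_1+\beta_2=\pi$ and $\gamma=1$. This is (ii).

Conversely, take a feasible configuration satisfying (i) and (ii). By (ii), $\sin\beta_i=\gamma$, so (2) forces $\beta_i=\pi-\psi$. By (i), $\theta_k=\pi-\beta_1=\psi$, so the objective is $\gamma^2$. This value is attained, for example by the rhombus with diagonal $t_1t_2$ and angle $\psi$ at the targets. By the first part, it cannot be exceeded. ∎

**Remark 2.** Our statement makes explicit three conventions left implicit in [1].

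- At $\gamma=1$, only one circle of diameter $d/\gamma$ passes through the targets, so the circles in (ii) cannot differ.
- The characterization is among feasible configurations. For $\gamma<1$, a parallelogram with its sensors on the major arcs satisfies (i) and (ii) but violates (2).
- The vertices in (i) are listed in cyclic order, and no other parallelogram on these points is feasible. If $t_1t_2$ were a side, two entries of the table would sum to $\pi$. But all entries would be positive, so each would be less than $\frac\pi2$ by (2) and (3).

## IV. ARBITRARILY MANY SENSORS

Now let $m\ge2$, and let $\eta_m^2$ be the supremum of $\min(\mathcal I_1,\mathcal I_2)$ over non-degenerate configurations satisfying (2). The upper and lower bounds on this value in [1, Sec. IV] leave a gap. We close it when $m$ is a multiple of four, by summing the $m\times2$ table with entries $\sin^2\alpha_{i,k}$.

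Write $S_k=\sum_i\sin^2\alpha_{i,k}$ for the column sums. With the first coordinate axis along the center-line, the symmetric matrix $F_k$ has diagonal entries $m-S_k$ and $S_k$. Therefore

$$
\mathcal I_k\le S_k(m-S_k). \tag{7}
$$

Equality holds for configurations symmetric about the center-line, because the off-diagonal terms then cancel.

### A. Analytic lower bound

We use the limiting configuration of [1, Sec. IV-A]. Let $m=4q$ and $0<\varepsilon<\psi/2$. There are four points, two on each side of the center-line, whose angles $(\alpha_{i,1},\alpha_{i,2})$ are $(\varepsilon,\psi-\varepsilon)$ or $(\psi-\varepsilon,\varepsilon)$. Place $q$ sensors at each. Then (2) holds, (7) is tight, and for both $k$,

$$
S_k=\tfrac m2\bigl(\sin^2\varepsilon+\sin^2(\psi-\varepsilon)\bigr)\longrightarrow\tfrac12m\gamma^2\qquad\text{as }\varepsilon\to0.
$$

Hence $\eta_{4q}^2\ge4q^2\gamma^2(2-\gamma^2)$. Additional sensors on the open segment $t_1t_2$ satisfy (2) and add only nonnegative terms to (1). So for every $m$,

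$$
\eta_m^2\ge4\lfloor m/4\rfloor^2\gamma^2(2-\gamma^2). \tag{8}
$$

### B. Analytic upper bound

If $a,b\ge0$ and $a+b\le\psi$, then

$$
\sin^2a+\sin^2b=\sin^2(a+b)-2\sin a\sin b\cos(a+b)\le\gamma^2.
$$

By (2) and (3), each row of the table therefore sums to at most $\gamma^2$. It follows that some column has $S_k\le\frac12m\gamma^2\le\frac m2$. Since $S(m-S)$ is increasing on $[0,\frac m2]$, applying (7) to that column gives

$$
\eta_m^2\le\tfrac14m^2\gamma^2(2-\gamma^2). \tag{9}
$$

### C. Combining the bounds

**Theorem 3.** *Consider $m\ge2$ sensors between two targets in the plane, with $0<\gamma\le1$. Then $\eta_m^2\le\frac14m^2\gamma^2(2-\gamma^2)$, with equality whenever $m$ is a multiple of four. Moreover, $\eta_m^2/m^2\to\frac14\gamma^2(2-\gamma^2)$ as $m\to\infty$.*

*Proof.* The bounds (8) and (9) coincide when $4$ divides $m$, and their ratio tends to $1$ as $m\to\infty$. ∎

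Numerical experiments led the authors of [1] to suggest that their lower bound may be optimal. Theorem 3 confirms this for multiples of four, and to leading order as $m\to\infty$.

## V. CONCLUSION AND FUTURE RESEARCH

We derived the parallelogram theorem of [1] from the single chain (5), without classifying quadrilaterals or using convexity. Comparing row and column sums also gave the optimal value for $m$ sensors between two targets when $4$ divides $m$. We have not determined the exact value for the other $m\ge3$. Three or more targets are a further challenge, since there is then no single center-line along which to cut.

## REFERENCES

[1] M. H. Yoosefian Nooshabadi, R. Sipahi, and L. Lessard, "Stealthy optimal range-sensor placement for target localization," arXiv:2412.04316, 2024.

[2] S. Martínez and F. Bullo, "Optimal sensor placement and motion coordination for target tracking," *Automatica*, vol. 42, no. 4, pp. 661–668, 2006.

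[3] A. N. Bishop, B. Fidan, B. D. O. Anderson, K. Doğançay, and P. N. Pathirana, "Optimality analysis of sensor-target localization geometries," *Automatica*, vol. 46, no. 3, pp. 479–492, 2010.

[4] S. Zhao, B. M. Chen, and T. H. Lee, "Optimal sensor placement for target localization and tracking in 2D and 3D," arXiv:1210.7397, 2012.

[5] M. Sadeghi, F. Behnia, and R. Amiri, "Optimal sensor placement for 2-D range-only target localization in constrained sensor geometry," *IEEE Transactions on Signal Processing*, vol. 68, pp. 2316–2327, 2020.

[6] F. Siegerist and K. Wirth, "Angle sum of polygons in space," *Elemente der Mathematik*, vol. 78, no. 1, pp. 41–43, 2023.
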